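\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}

\title{Exact minimax risk for the dense Bigraphical model:\\ two replicates suffice for adaptation, and one does not}
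\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bigraphical model describes dependence among both the rows and the columns of a data matrix through a Kronecker sum precision matrix. Zhou and Greenewald showed that its penalized likelihood estimator has bounded error with a constant number of replicates, provided that the factors are sparse. In this paper we determine what a fixed number $n$ of replicates can achieve without sparsity. We assume that both dimensions are of order $d$ and that the spectrum of the precision matrix lies in a known compact subinterval of $(0,\infty)$. (a) We give an asymptotically exact formula for the minimax Frobenius risk of an oracle who has Gaussian data and knows the eigenvalues of both factors. (b) For every $n\ge2$ and for subgaussian data, a polynomial time estimator attains the oracle risk up to $O(\sqrt{\log\log d/\log d})$. For Gaussian data with $n$ larger than the aspect ratio, a second estimator has remainder $O(d^{-1/3})$. (c) For $n=1$, every estimator exceeds the oracle risk by a constant in the worst case. The first estimator rests on a result that needs no Kronecker structure. In the linear subgaussian model with an arbitrary unknown covariance of bounded operator norm, two replicates suffice to estimate the spectra of the row and column covariance matrices, and to match the best Lipschitz shrinkage of the Gram matrices.
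\end{abstract}

\section{Introduction}

In genomics, neuroscience and spatio-temporal statistics, the columns of a data matrix are often as dependent as its rows, and the experiment is repeated only a few times. The Bigraphical Lasso \cite{KLLZ} models such a $d_1\times d_2$ matrix by a precision matrix $\Omega_0=\Psi_1\oplus\Psi_2$, whose graph is the Cartesian product of a row graph and a column graph. Greenewald, Zhou and Hero \cite{GZH} extended the estimator to tensors and obtained rates of convergence.

Zhou and Greenewald \cite{ZG} single out the two-way model with $n=O(1)$ replicates as both the hardest case and the most common one. They obtain bounded relative error in the operator and Frobenius norms when
\[
n(d_1\wedge d_2)^2\ge C\kappa^4(s\log p+p).
\]
Here $p=d_1d_2$, $\kappa$ is the condition number, and $s$ is the number of nonzero off-diagonal entries of $\Omega_0$. For dense factors of comparable size $d$, this condition asks for order $d\log d$ replicates. Two questions remain. What is the smallest error that a constant number of replicates allows when the graphs are unrestricted? And how many replicates are needed to reach it?

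For independent columns, the first question is answered by nonlinear shrinkage of the sample eigenvalues \cite{LP,LW}. That theory works because the distortion of the sample spectrum is known in advance. With dependent columns, the distortion is governed by a second unknown matrix, and the effects of row and column dependence are confounded; see \cite{Efron}. We show that one additional replicate resolves this confounding.

\subsection{Contributions}
All results concern comparable dimensions, a fixed $n$ and bounded spectra; cf.\ (A1) and (A2) below. The benchmark is the Gaussian minimax risk $R_n(\Omega_0)$ of an oracle who knows the eigenvalues of both factors. Theorem~\ref{thm:formula} evaluates it through one scalar equation. Theorem~\ref{thm:main} shows that it is attained asymptotically, with leading constant one, from any $n\ge2$ subgaussian replicates. This includes aspect ratios at which a Gram matrix is singular. Theorem~\ref{thm:poly} gives a polynomially small remainder for Gaussian data when $n$ exceeds the aspect ratio. Theorem~\ref{thm:one} shows that no estimator attains the benchmark uniformly when $n=1$.

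The main tool is Theorem~\ref{thm:general}, in which the covariance of the $p$ entries is arbitrary apart from a bound on its norm. Its proof shows that the mixed moments of two replicates determine those of any number of replicates. Two replicates can therefore stand in for a held-out sample.

\subsection{Definitions and notations}
Let $d=d_1+d_2$, $p=d_1d_2$, $m_k=p/d_k$ and $\ve_d=\log\log d/\log d$. We write $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the operator and Frobenius norms. For a $q\times q$ matrix $M$, let $\tau(M)=\tr(M)/q$ and $\norm{M}_\circ^2=\norm{M}_F^2/q$. The loss is
\[
\ell(\hat\Omega,\Omega_0)=\norm{\hat\Omega-\Omega_0}_\circ^2 .
\]
The Kronecker sum of symmetric matrices is $B_1\oplus B_2=B_1\otimes I_{d_2}+I_{d_1}\otimes B_2$. We identify a matrix $X\in\R^{d_1\times d_2}$ with the vector $\operatorname{vec}(X)$ of its stacked rows, so that $B_1\oplus B_2$ acts by $X\mapsto B_1X+XB_2$. Note that
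\begin{equation}\label{eq:ks}
\norm{B_1\oplus B_2}_\circ^2=\norm{B_1}_\circ^2+\norm{B_2}_\circ^2+2\tau(B_1)\tau(B_2).
\end{equation}
For a symmetric matrix $M$, $\Var(M)=\tau(M^2)-\tau(M)^2$ is the variance of its spectral distribution. The Wasserstein distance of order one is $W_1$.

The Gram matrices and the marginal covariance matrices are
\[
S_1=\frac1{nm_1}\sum_{i=1}^nX_iX_i^T,\qquad S_2=\frac1{nm_2}\sum_{i=1}^nX_i^TX_i,\qquad T_k=\E S_k .
\]
Let $\nu_k$ be the spectral distribution of $T_k$. If $(\lambda_i,u_i)$ and $(t_j,v_j)$ are the eigenpairs of $S_k$ and $T_k$, the \emph{overlap measure} is the probability measure
\[
\Pi_k=\frac1{d_k}\sum_{i,j}\ip{u_i,v_j}^2\,\delta_{(\lambda_i,t_j)},\qquad\text{so that}\qquad
\int f(\lambda)g(t)\,d\Pi_k=\tau\big(f(S_k)g(T_k)\big).
\]
Its second marginal is $\nu_k$. For pairs of functions we write $\xi(S)=\xi_1(S_1)\oplus\xi_2(S_2)$ and $\phi(T)=\phi_1(T_1)\oplus\phi_2(T_2)$.

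\subsection{The model and the method}
We use the subgaussian model of \cite{ZG}.
\begin{itemize}
\item[(A1)] $X_1,\dots,X_n$ are independent copies of $X$, where $\operatorname{vec}(X)=\Sigma_0^{1/2}Z$ and $\norm{\Sigma_0}_2\le1$. The coordinates of $Z$ are independent, with mean zero, unit variance and $\psi_2$ norm at most $C_0$. The aspect ratio satisfies $(d_1\vee d_2)/(d_1\wedge d_2)\le\gamma$.
\item[(A2)] $\Omega_0=\Sigma_0^{-1}$ belongs to $\K=\{\Omega=\Psi_1\oplus\Psi_2:\ I\preceq\Omega\preceq\kappa I\}$, where $\kappa>1$.
\end{itemize}
The numbers $n,\gamma,\kappa$ and $C_0\ge2$ are fixed and known. Positive constants $C,c$ depend only on them and may change from line to line. We always assume $d\ge C$.

Under (A2), we shift the factors so that their smallest eigenvalues agree. The spectral distribution $\mu_k$ of $\Psi_k$ is then supported in $[1/2,\kappa]$. Under (A1), $u^TXv$ has $\psi_2$ norm at most $C$ for all unit vectors $u,v$. The usual net argument \cite[Section 4.4]{Ver} gives $\mathbb P(\norm{X}_2>C\sqrt d+t)\le2e^{-ct^2}$. Hence we can fix a constant $\Lambda\ge1$ such that
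\begin{equation}\label{eq:A}
\cA=\{\norm{S_1}_2\vee\norm{S_2}_2\le\Lambda\}\quad\text{satisfies}\quad
\E\big[(1+\norm{S_1}_2+\norm{S_2}_2)1_{\cA^c}\big]\le Ce^{-cd}.
\end{equation}

\begin{definition}
The orbit of $\Omega_0$ is the set of all $U\Psi_1U^T\oplus V\Psi_2V^T$ with $U,V$ orthogonal. The oracle risk is
\[
R_n(\Omega_0)=\inf_{\check\Omega}\ \sup_{\Omega\in\mathrm{orbit}(\Omega_0)}\E_\Omega\,\ell(\check\Omega,\Omega),
\]
where the data are $n$ Gaussian replicates and the infimum is over all estimators.
\end{definition}

For $0<h\le1$, let $\F_h$ be the set of continuous functions $[0,\infty)\to[1/2,\kappa]$ that are linear between the knots $0,h,\dots,\lceil\Lambda/h\rceil h$ and constant afterwards. They are $(\kappa/h)$-Lipschitz. Let $\cH$ be the set of $4\kappa^2$-Lipschitz functions $[0,1]\to[1/2,\kappa]$.

\textbf{The moment estimator.} Section~\ref{sec:moments} constructs estimates $\hat\Pi_k$ of the overlap measures from $X_1$ and $X_2$. Let $\hat\nu_k$ be their second marginals, and define
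\begin{align*}
J(\phi;\nu)&=\iint\big[t\phi_1(t)+t'\phi_2(t')-\log(\phi_1(t)+\phi_2(t'))\big]\,\nu_1(dt)\,\nu_2(dt'),\\
\cL(\xi,\phi;\Pi)&=\iint\big[\xi_1(\lambda)+\xi_2(\lambda')-\phi_1(t)-\phi_2(t')\big]^2\,\Pi_1(d\lambda,dt)\,\Pi_2(d\lambda',dt').
\end{align*}
With $h=\sqrt{\ve_d}$, we solve two convex programs and set
\begin{equation}\label{eq:est1}
\hat\phi\in\arg\min_{\phi\in\cH^2}J(\phi;\hat\nu),\qquad
\hat\xi\in\arg\min_{\xi\in\F_h^2}\cL(\xi,\hat\phi;\hat\Pi),\qquad \hat\Omega=\hat\xi(S).
\end{equation}

\textbf{The score matching estimator.} Let $V_\xi$ be the vector field on $\R^{np}$ whose $i$th block is $\xi_1(S_1)X_i+X_i\xi_2(S_2)$. With $h=d^{-1/3}$, set
\begin{equation}\label{eq:est2}
\tilde\xi\in\arg\min_{\xi\in\F_h^2}\big\{\norm{V_\xi}^2-2\dv V_\xi\big\},\qquad\tilde\Omega=\tilde\xi(S).
\end{equation}
Ties are broken by the least Euclidean norm of the values at the knots. This is a quadratic program with box constraints. Indeed, if $\lambda_{ki}$ are the eigenvalues of $S_k$, direct differentiation gives
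\[
\dv V_\xi=\sum_{k=1}^2\Big[\sum_i\big(nm_k\,\xi_k(\lambda_{ki})+2\lambda_{ki}\xi_k'(\lambda_{ki})\big)
+\sum_{i<j}(\lambda_{ki}+\lambda_{kj})\frac{\xi_k(\lambda_{ki})-\xi_k(\lambda_{kj})}{\lambda_{ki}-\lambda_{kj}}\Big].
\]

\textbf{Organization.} Section~\ref{sec:theory} states and discusses the results. Section~\ref{sec:moments} presents the moment bounds, which are proved in Section~\ref{sec:momentproofs}. Section~\ref{sec:mainproof} proves the main theorem and the risk formula. Section~\ref{sec:rest} proves the remaining two theorems, and Section~\ref{sec:concl} concludes.

\section{Theory}\label{sec:theory}

\subsection{The shrinkage perspective}
Two lemmas explain the form of the estimators. The first says that the loss of a shrinkage rule can be read off the overlap measures. The second says that the oracle is close to a smooth shrinkage rule. Both are proved in Section~\ref{sec:prelim}.

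\begin{lemma}[Loss identity]\label{lem:loss}
For bounded $\xi$ and $\phi$, we have $\cL(\xi,\phi;\Pi)=\ell(\xi(S),\phi(T))$. Under (A2), there is a pair $\phi^0\in\cH^2$, depending only on $\mu_1,\mu_2$, such that $\phi^0_k(T_k)=\Psi_k$. Moreover, for all $\phi\in\cH^2$,
\begin{equation}\label{eq:convex}
J(\phi;\nu)-J(\phi^0;\nu)\ge\ell(\phi(T),\Omega_0)/(8\kappa^2).
\end{equation}
\end{lemma}

\begin{lemma}[The oracle]\label{lem:bayes}
Suppose (A1) and (A2) hold with Gaussian data. Draw $\Omega$ from the orbit of $\Omega_0$ using independent Haar matrices $U,V$, and let $\Omega^*=\Psi_1^*\oplus\Psi_2^*$ be the posterior mean. Then:
\begin{enumerate}
\item[(a)] every estimator satisfies $\E\ell(\check\Omega,\Omega)=R_n(\Omega_0)+\E\ell(\check\Omega,\Omega^*)$;
\item[(b)] there is a pair $\xi^h\in\F_h^2$, depending only on the data and the orbit, such that $\norm{\xi_k^h(S_k)-\Psi_k^*}_\circ^2\le Ch$ on $\cA$, for $k=1,2$;
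\item[(c)] $c\Var(\Omega_0)\le R_n(\Omega_0)\le\Var(\Omega_0)$.
\end{enumerate}
\end{lemma}

\textbf{Discussions.} By (c), the oracle risk is of constant order unless $\Omega_0$ is close to a multiple of the identity. Rates of convergence therefore cannot separate estimators in this regime, and the relevant quantity is the value of the risk.

\subsection{The main results}

\begin{theorem}[Main result]\label{thm:main}
Suppose (A1) and (A2) hold and $n\ge2$. Then the estimator \eqref{eq:est1} satisfies
\[
\E\,\ell(\hat\Omega,\Omega_0)\le R_n(\Omega_0)+C\sqrt{\ve_d}.
\]
\end{theorem}

\begin{theorem}[Polynomial remainder]\label{thm:poly}
Suppose (A1) and (A2) hold, the data are Gaussian, and $n>\gamma$. Then the estimator \eqref{eq:est2} satisfies
\[
0\le\E\,\ell(\tilde\Omega,\Omega_0)-R_n(\Omega_0)\le Cd^{-1/3}.
\]
\end{theorem}

Thus two replicates give a polynomial remainder whenever $\gamma<2$, however large the fixed condition number is.

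\begin{theorem}[One replicate]\label{thm:one}
Let $n=1$, let the data be Gaussian, and let the aspect ratio be at most $\gamma$. For all estimators $\check\Omega$ and $\check\nu$,
\[
\sup_{\Omega_0\in\K}\big\{\E\,\ell(\check\Omega,\Omega_0)-R_1(\Omega_0)\big\}\ge c
\qquad\text{and}\qquad
\sup_{\Omega_0\in\K}\E\,W_1(\check\nu,\nu_1)\ge c .
\]
\end{theorem}

The next theorem does not assume (A2).

\begin{theorem}[Arbitrary dependence]\label{thm:general}
Suppose (A1) holds and $n\ge2$. For $k=1,2$, the estimates $\hat\Pi_k$ can be computed in time polynomial in $d$ and satisfy
\[
\E\,W_1(\hat\nu_k,\nu_k)\le\E\,W_1(\hat\Pi_k,\Pi_k)\le C\ve_d .
\]
Moreover, let $b\ge1$, and let $\hat f$ minimize $\int(f(\lambda)-t)^2d\hat\Pi_k$ over the $b$-Lipschitz functions $f:[0,\infty)\to[0,1]$. Then, with the minimum taken over the same class,
\[
\E\Big[\norm{\hat f(S_k)-T_k}_\circ^2-\min_f\norm{f(S_k)-T_k}_\circ^2\Big]\le Cb\,\ve_d .
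\]
\end{theorem}

\textbf{Summary.} For independent columns and comparable dimensions, optimizing the bound of Kong and Valiant \cite[Theorem 2]{KV} gives spectrum estimation at the rate $\ve_d$. Theorem~\ref{thm:general} gives the same rate when $\Sigma_0$ has $p(p+1)/2$ free parameters and only $2p$ numbers are observed. Subject to (A1), it covers Kronecker products, Kronecker sums of covariance or of precision matrices, and nonstationary time series, without being told which model holds. By Theorem~\ref{thm:one}, the second replicate cannot be removed.

\subsection{The exact risk and optimality}
Fix a mode $k$, let $k'$ be the other mode, and put $y=d_k/(nm_k)$. Define
\begin{equation}\label{eq:Phi}
\Phi_k(w)=y\int\frac{\mu_k(da)}{a-w}+\int\frac{\mu_{k'}(db)}{b+w}.
\end{equation}
We show below that for $x>0$, the equation $\Phi_k(w)=x$ has at most one solution $w_k(x)$ with positive imaginary part. Let $\rho_k$ have density $\im w_k(x)/(\pi y)$ on the set where this solution exists, and complete it to a probability measure by an atom at zero. On that set, define
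\begin{equation}\label{eq:shrinker}
\xi_k^\circ(x)=\re w_k(x)-y\ \mathrm{p.v.}\!\int\frac{\rho_k(du)}{u-x}.
\end{equation}
If the atom is present, $\xi_k^\circ(0)$ is determined by $\int\xi_k^\circ\,d\rho_k=\int a\,\mu_k(da)$.

\begin{theorem}[The oracle risk]\label{thm:formula}
Suppose (A1) and (A2) hold and $n\ge1$. Then
\[
|R_n(\Omega_0)-\bar R_n(\Omega_0)|\le C\sqrt{\ve_d},\qquad\text{where}\quad
\bar R_n(\Omega_0)=\sum_{k=1}^2\Big(\int a^2\,\mu_k(da)-\int(\xi_k^\circ)^2\,d\rho_k\Big).
\]
\end{theorem}

\begin{corollary}[Simultaneous minimaxity]
Let $n\ge2$, let the aspect ratio be at most $\gamma$, and let $\Theta\subset\K$ be any nonempty union of orbits. The minimax risk over $\Theta$, for Gaussian data or over all laws in (A1), is
\[
\sup_{\Omega\in\Theta}\bar R_n(\Omega)+O(\sqrt{\ve_d}).
\]
The estimator \eqref{eq:est1}, which does not depend on $\Theta$, attains this value.
\end{corollary}
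\begin{proof}
The minimax risk is at least $\sup_\Theta R_n$. Apply Theorems~\ref{thm:main} and~\ref{thm:formula}.
\end{proof}

Sparse classes are not unions of orbits. On such classes the Lasso estimators of \cite{GZH,ZG} can have risk far below $R_n$, and our results do not improve their rates.

\subsection{Related work}
For independent columns, spectrum estimation is studied in \cite{EK,KV} and optimal shrinkage in \cite{LP,LW}. When $\Psi_2$ is a multiple of the identity, \eqref{eq:shrinker} reduces, up to the shift of the factors, to the formula of Ledoit and P\'ech\'e \cite{LP} for the precision matrix. Burda and Jarosz \cite{BJ} extend shrinkage to separable covariances, given a model for the dependence among the columns; see also \cite{BABP}. They raise the case of a general coupled covariance, which Theorem~\ref{thm:general} treats with two replicates. Xie and Johnstone \cite{XJ} treat variance component models, in which the dependence is specified by the design. We know of no earlier asymptotically optimal shrinkage estimator for the Kronecker sum model with both factors unknown.

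Borodin and P\'ech\'e \cite{BP} showed that the singular values of the complex Gaussian version of this model form a determinantal process. The equation $\Phi_k(w)=x$ is the saddle point equation of their kernel. Our derivation covers real data and also gives the eigenvector information in \eqref{eq:shrinker}.

Several ingredients of the proofs are known.
\begin{itemize}
\item Lemma~\ref{lem:mom} is an elementary instance of intrinsic freeness and universality \cite{BBvH,BvH}.
\item The linear independence behind Lemma~\ref{lem:inv} is a classical fact about the Temperley--Lieb algebra \cite{DGG}, and positive expansions in noncrossing pairings appear in \cite{Rho}.
\item The passage from moments to $W_1$ follows \cite{KV}.
\item The criterion in \eqref{eq:est2} is score matching \cite{Hyv}, a form of Stein's unbiased risk estimate \cite{Stein}.
\item Theorem~\ref{thm:one} uses the two mixture representations of the matrix $t$ law \cite{Dickey}.
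\end{itemize}

\section{The new moment bounds}\label{sec:moments}
In this section and the next we assume only (A1). Define the symmetric $d\times d$ matrices
\[
H_i=\frac1{\sqrt d}\begin{pmatrix}0&X_i\\X_i^T&0\end{pmatrix},\qquad \eta(B)=\E\,H_1BH_1 .
\]
The matrix $\eta(I)$ is block diagonal with blocks $(m_k/d)T_k$, and $0\preceq T_k\preceq I$.

Let $NC(2r)$ be the set of noncrossing pairings of $\{1,\dots,2r\}$. It has at most $4^r$ elements. Define $\eta_\pi$ recursively by $\eta_\emptyset=I$ and $\eta_\pi=\eta(\eta_{\pi'})\,\eta_{\pi''}$, where $\pi'$ lies inside the pair containing $1$ and $\pi''$ lies to its right. For a word $\bi=(i_1,\dots,i_{2r})$, let $H_\bi=H_{i_1}\cdots H_{i_{2r}}$. For a pairing $\sigma$, let $\delta_\sigma(\bi)$ equal $1$ if $\bi$ is constant on each pair of $\sigma$, and $0$ otherwise.

\begin{lemma}[Moment bound]\label{lem:mom}
For $r\ge1$, $\bi\in\{1,\dots,n\}^{2r}$ and any deterministic $Q$ with $\norm{Q}_2\le1$,
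\[
\E\Big|\tau(QH_\bi)-\sum_{\pi\in NC(2r)}\delta_\pi(\bi)\,\tau(Q\eta_\pi)\Big|\le(Cr)^{Cr}d^{-1/2}.
\]
\end{lemma}

\begin{lemma}[Inversion with two letters]\label{lem:inv}
For each $\pi\in NC(2r)$ there are coefficients $b_\pi(\bi)$, $\bi\in\{1,2\}^{2r}$, computable in time $(Cr)^{Cr}$, such that
\[
\sum_\bi b_\pi(\bi)\,\delta_{\pi'}(\bi)=1\{\pi=\pi'\}\quad\text{for all }\pi'\in NC(2r),\qquad\sum_\bi|b_\pi(\bi)|\le(8r)^r .
\]
\end{lemma}

\textbf{Proof idea for Theorem~\ref{thm:general}.} By Lemma~\ref{lem:mom}, the unknown covariance affects the moments of the data, to leading order, only through the numbers $\tau(Q\eta_\pi)$. One replicate reveals only their sum over $\pi$. By Lemma~\ref{lem:inv}, two replicates reveal each of them. The moments of $\Pi_k$ are linear combinations of these numbers.

We take $k=1$; the other mode follows by transposition. Let $P$ be the projection onto the first $d_1$ coordinates, and put
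\[
\vartheta_\pi=\tau(P\eta_\pi),\qquad\hat\vartheta_\pi=\sum_{\bi\in\{1,2\}^{2r}}b_\pi(\bi)\,\tau(PH_\bi).
\]
The two lemmas give $\E|\hat\vartheta_\pi-\vartheta_\pi|\le(Cr)^{Cr}d^{-1/2}$.

Let $\pi^{+l}$ be $\pi$ preceded by $l$ pairs of adjacent points, so that $\eta_{\pi^{+l}}=\eta(I)^l\eta_\pi$. Define
\[
\theta_{jl}=\frac d{d_1}\Big(\frac d{nd_2}\Big)^j\Big(\frac d{d_2}\Big)^l\sum_{i_1,\dots,i_j=1}^n\ \sum_{\pi\in NC(2j)}\delta_\pi(i_1,i_1,\dots,i_j,i_j)\,\vartheta_{\pi^{+l}} .
\]
Define $\hat\theta_{jl}$ in the same way with $\hat\vartheta$ in place of $\vartheta$, and let $\hat\theta_{00}=\theta_{00}=1$. Expand $S_1^j$ into words and apply Lemma~\ref{lem:mom} with $Q=P\eta(I)^l$. For every $K\ge1$ we obtain
\begin{equation}\label{eq:theta}
\E\max_{j,l\le K}\Big|\int\lambda^jt^l\,d\Pi_1-\theta_{jl}\Big|\le\frac{(CK)^{CK}}{\sqrt d},\qquad
\E\max_{j,l\le K}|\hat\theta_{jl}-\theta_{jl}|\le\frac{(CK)^{CK}}{\sqrt d}.
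\end{equation}
The first bound also holds for $n=1$.

Let $\mathcal B=[0,\Lambda]\times[0,1]$. By Jackson's theorem on a rectangle \cite[Section 5.3]{Timan}, a $1$-Lipschitz function on $\mathcal B$ is uniformly within $C/K$ of a polynomial of degree at most $K$ in each variable. If the function vanishes at the origin, this polynomial is bounded by $C$ on $\mathcal B$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^K$. Hence any probability measures $\Pi,\Pi'$ on $\mathcal B$ satisfy
\begin{equation}\label{eq:jackson}
W_1(\Pi,\Pi')\le\frac CK+C^K\max_{j,l\le K}\Big|\int\lambda^jt^l\,d(\Pi-\Pi')\Big| .
\end{equation}

Set $K=\lfloor c/\ve_d\rfloor$, with $c$ small enough that each term of the form $(CK)^{CK}$ in the argument is at most $d^{1/4}$. We define $\hat\Pi_1$ to minimize
\[
\max_{j,l\le K}\Big|\int\lambda^jt^l\,d\Pi-\hat\theta_{jl}\Big|
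\]
over the probability measures $\Pi$ on a grid of mesh $1/d$ in $\mathcal B$. This is a linear program of polynomial size, and its coefficients are computable in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
On $\cA$, the measure $\Pi_1$ is supported in $\mathcal B$, and rounding it to the grid changes each of these moments by at most $C^K/d$. By the minimality of $\hat\Pi_1$, the moments of $\hat\Pi_1$ and $\Pi_1$ differ by at most
\[
2\max_{j,l\le K}\Big|\int\lambda^jt^l\,d\Pi_1-\hat\theta_{jl}\Big|+C^K/d .
\]
Off $\cA$, we have $W_1(\hat\Pi_1,\Pi_1)\le C+\norm{S_1}_2$. Now \eqref{eq:A}, \eqref{eq:theta} and \eqref{eq:jackson} give $\E W_1(\hat\Pi_1,\Pi_1)\le C\ve_d$. Passing to marginals does not increase $W_1$.

For the last claim, $\norm{f(S_k)-T_k}_\circ^2=\int(f(\lambda)-t)^2d\Pi_k$, and the integrand is $Cb$-Lipschitz. Replacing $\Pi_k$ by $\hat\Pi_k$ therefore changes the criterion by at most $Cb\,W_1(\hat\Pi_k,\Pi_k)$, uniformly in $f$.
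\end{proof}

\section{Proof of Lemmas~\ref{lem:mom} and~\ref{lem:inv}}\label{sec:momentproofs}

\subsection{Proof of Lemma~\ref{lem:mom}}
Write $H_i=d^{-1/2}\sum_{\alpha=1}^pZ_{i\alpha}M_\alpha$. Here $M_\alpha$ is the symmetric block matrix built from the $\alpha$th column of $\Sigma_0^{1/2}$ in the same way that $\sqrt d\,H_i$ is built from $X_i$. Since $\norm{\Sigma_0}_2\le1$, for every matrix $B$,
\begin{equation}\label{eq:bessel}
\norm{M_\alpha}_F^2\le2,\qquad\sum_\alpha\ip{M_\alpha,B}^2\le2\norm{B}_F^2,\qquad\sum_{\alpha,\beta}\ip{M_\alpha,M_\beta}^2=4\norm{\Sigma_0}_F^2\le d^2 .
\end{equation}
Let $\Gamma=1\vee\max_i\norm{H_i}_2$. The tail bound preceding \eqref{eq:A} gives $(\E\Gamma^q)^{1/q}\le C\sqrt q$ for $q\ge1$. This remains true if some of the $Z_{i\alpha}$ are replaced by independent standard Gaussians or by zero. Put $F=\tau(QH_\bi)$.

\textbf{The Gaussian mean.} By Wick's formula, $\E F$ is a sum over all pairings $\sigma$ with $\delta_\sigma(\bi)=1$. The term of $\sigma$ is the expected normalized trace of the product in which each pair receives its own independent copy of $H_1$. For noncrossing $\sigma$, this term equals $\tau(Q\eta_\sigma)$.

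Otherwise, choose two crossing pairs and condition on the copies attached to all other pairs. The conditional expectation has the form
\[
d^{-3}\sum_{\alpha,\beta}\tr(M_\alpha U_1M_\beta U_2M_\alpha U_3M_\beta U_4)
=d^{-3}\sum\mathcal T_{abfg}\mathcal T_{cehi}(U_1)_{bc}(U_2)_{ef}(U_3)_{gh}(U_4)_{ia},
\]
where $\mathcal T_{abfg}=\sum_\alpha(M_\alpha)_{ab}(M_\alpha)_{fg}$. The last sum is the inner product of $\mathcal T$ with a copy of $\mathcal T$ whose four indices have been permuted and acted on by the $U_j$ or their transposes. Its absolute value is at most $\norm{\mathcal T}_F^2\prod_j\norm{U_j}_2$, and $\norm{\mathcal T}_F^2\le d^2$ by \eqref{eq:bessel}. Also $\E\prod_j\norm{U_j}_2\le(\E\norm{H_1}_2^2)^{r-2}\le C^r$. There are at most $(2r)^r$ pairings, so the crossing terms contribute at most $(Cr)^r/d$ in total.

\textbf{The subgaussian mean.} Let $\partial_{i\alpha}$ denote differentiation in $Z_{i\alpha}$. For $q=2,3$, the derivative $\partial_{i\alpha}^qF$ is a sum of at most $(2r)^q$ traces, each containing $q$ factors $M_\alpha$. Bounding two of these factors in Frobenius norm gives
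\begin{equation}\label{eq:der}
|\partial_{i\alpha}^qF|\le Cr^q\,\Gamma^{2r}d^{-1-q/2}.
\end{equation}
Replace the $np$ coordinates by Gaussians one at a time, expanding to third order around $Z_{i\alpha}=0$. The first two moments agree. Along the segment of the expansion, $\Gamma$ exceeds its value at $Z_{i\alpha}=0$ by at most $\sqrt2|Z_{i\alpha}|$. Hence each replacement changes $\E F$ by at most $(Cr)^{Cr}d^{-5/2}$. The total change is at most $(Cr)^{Cr}d^{-1/2}$.

\textbf{The variance.} We have $\partial_{i\alpha}F=d^{-3/2}\ip{M_\alpha,B_i}$, where $B_i$ does not depend on $\alpha$ and $\sum_i\norm{B_i}_F\le2r\sqrt d\,\Gamma^{2r}$. By \eqref{eq:bessel},
\[
\sum_{i,\alpha}(\partial_{i\alpha}F)^2\le8r^2\,\Gamma^{4r}d^{-2}.
\]
Let $F_{i\alpha}$ be $F$ with $Z_{i\alpha}$ set to zero. The Efron--Stein inequality, a second order expansion around $Z$, and \eqref{eq:der} give
\[
\Var F\le\sum_{i,\alpha}\E(F-F_{i\alpha})^2
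\le2\,\E\Big[\max_{i,\alpha}Z_{i\alpha}^2\sum_{i,\alpha}(\partial_{i\alpha}F)^2\Big]+\frac{np\,(Cr)^{Cr}}{d^4}
\le\frac{(Cr)^{Cr}\log d}{d^2}.
\]
The last step uses the Cauchy--Schwarz inequality and $\E\max Z_{i\alpha}^4\le C\log^2d$. The three bounds prove the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:inv}}
Regard a function on $\{1,2\}^{2r}$ as a multilinear form in vectors $v_1,\dots,v_{2r}\in\R^2$. Substitute $v_j=(x_j,1)$ for odd $j$ and $v_j=(1,-x_j)$ for even $j$. This identifies the form with a polynomial of degree at most one in each $x_j$, through a signed permutation of the coefficients. We equip such polynomials with the Euclidean inner product of their coefficients.

For any pairing $\sigma$, let
\[
P_\sigma=\prod_{\{j<l\}\in\sigma}(x_l-x_j).
\]
In a noncrossing pairing, each pair joins an odd index to an even one. Hence $\delta_\pi$ corresponds to $\pm P_\pi$ for $\pi\in NC(2r)$. These polynomials are linearly independent. Indeed, in the lexicographic order with $x_{2r}>\dots>x_1$, the leading monomial of $P_\pi$ lists the right endpoints of its pairs, and they determine $\pi$.

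A crossing $a<b<c<e$ is resolved by the identity
\[
(x_c-x_a)(x_e-x_b)=(x_b-x_a)(x_e-x_c)+(x_e-x_a)(x_c-x_b).
\]
At the point $x_j=j$, every $P_\sigma$ is a positive integer not exceeding $(2r)^r$. Each use of the identity splits this integer into two positive integers. Repeated use therefore terminates within $(2r)^r$ steps and gives
\[
P_\sigma=\sum_{\pi\in NC(2r)}c_{\sigma\pi}P_\pi,\qquad0\le c_{\sigma\pi}\le(2r)^r .
\]

The span $\mathcal V$ of the $P_\sigma$ is the Specht module of shape $(r,r)$, which is an irreducible representation of the symmetric group on $2r$ letters \cite[Sections 2.3 and 2.4]{Sagan}. The group acts orthogonally and permutes the $P_\sigma$ up to sign. So the symmetric operator $f\mapsto\sum_\sigma\ip{f,P_\sigma}P_\sigma$ commutes with the action, and it equals a scalar $\beta$ on $\mathcal V$. Taking traces gives $\beta=2^r(2r-1)!!/\dim\mathcal V$.

It follows that the coefficient of $P_\pi$ in any $f\in\mathcal V$ is the inner product of $f$ with $\beta^{-1}\sum_\sigma c_{\sigma\pi}P_\sigma$. Let $b_\pi$ be the corresponding function on $\{1,2\}^{2r}$, with the appropriate sign. Each $P_\sigma$ has $2^r$ nonzero coefficients, all equal to $\pm1$. Hence $\sum_\bi|b_\pi(\bi)|\le(2r)^r\dim\mathcal V\le(8r)^r$.\qed

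\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:formula}}\label{sec:mainproof}

\subsection{Preliminary results}\label{sec:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Put $B_k=\xi_k(S_k)-\phi_k(T_k)$. By the definition of $\Pi_k$, we have $\tau(B_k^q)=\int(\xi_k(\lambda)-\phi_k(t))^q\,d\Pi_k$ for $q=1,2$. The first claim follows from \eqref{eq:ks}.

In the eigenbases of the factors, the entries of $X$ are uncorrelated with variances $1/(a+b)$, where $a$ and $b$ are eigenvalues of $\Psi_1$ and $\Psi_2$. So $T_k=f_k(\Psi_k)$ with $f_k(a)=\int(a+b)^{-1}\mu_{k'}(db)$. On $[1/2,\kappa]$, we have $0<f_k\le1$ and $f_k'\le-1/(4\kappa^2)$. Let $\phi_k^0$ be the inverse function, extended by constants.

For $\Omega=\phi(T)$ we have $J(\phi;\nu)=p^{-1}(\ip{\Sigma_0,\Omega}-\log\det\Omega)$. The matrices $\Omega$ and $\Omega_0$ commute, and their eigenvalues lie in $[1,2\kappa]$. On this interval, $x\mapsto x/x_0-\log x$ is minimized at $x_0$ and has second derivative at least $1/(4\kappa^2)$. This gives \eqref{eq:convex}.
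\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
The posterior mean is equivariant under $X_i\mapsto UX_iV^T$, so its risk is constant on the orbit. It is therefore minimax, and its Bayes risk is $R_n(\Omega_0)$. Part (a) is the usual decomposition around the posterior mean.

The determinant is constant on the orbit, so the likelihood is proportional to $\prod_k\exp(-nm_k\ip{S_k,\Psi_k}/2)$. Fix $k$, put $N=nm_k$, and let $\Psi$ be the random $k$th factor written in an eigenbasis of $S_k$. Its posterior has density proportional to $\exp(-\frac N2\sum_i\lambda_i\Psi_{ii})$ with respect to a rotation invariant law. Write $\E_*$ for posterior expectation. By invariance under sign changes, $\E_*\Psi$ is diagonal, with entries $\xi_i\in[1/2,\kappa]$.

Under a rotation in the $(i,j)$ plane, the derivatives of $\Psi_{ii}$, $\Psi_{jj}$ and $\Psi_{ij}$ are $2\Psi_{ij}$, $-2\Psi_{ij}$ and $\Psi_{jj}-\Psi_{ii}$. Integration by parts along this rotation gives the exact identity
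\begin{equation}\label{eq:ward}
\xi_j-\xi_i=N(\lambda_i-\lambda_j)\,\E_*\Psi_{ij}^2 .
\end{equation}
In particular, $\xi_i$ is a nonincreasing function of $\lambda_i$.

For (b), let $I_l=\{i:|\lambda_i-lh|<h\}$. Let $\zeta_l$ and $\omega_l$ be the mean and the oscillation of $\xi_i$ over $I_l$, with $\zeta_l=\kappa$ and $\omega_l=0$ if $I_l$ is empty. Monotonicity gives $\sum_l\omega_l\le2\kappa$. By \eqref{eq:ward} and $\sum_j\Psi_{ij}^2\le\kappa^2$,
\[
\sum_{i\in I_l}(\xi_i-\zeta_l)^2=\frac1{2|I_l|}\sum_{i,j\in I_l}(\xi_i-\xi_j)^2
\le\frac{\omega_lNh}{|I_l|}\sum_{i,j\in I_l}\E_*\Psi_{ij}^2\le\omega_lNh\kappa^2 .
\]
Let $\xi_k^h\in\F_h$ take the value $\zeta_l$ at the knot $lh$. On $\cA$, the value $\xi_k^h(\lambda_i)$ is a convex combination of those $\zeta_l$ with $i\in I_l$. Summing over $l$ gives
\[
\norm{\xi_k^h(S_k)-\Psi_k^*}_\circ^2\le2\kappa^3Nh/d_k\le Ch .
\]

For (c), let $v_k=\E_*\norm{\Psi-\E_*\Psi}_\circ^2=\Var(\Psi_k)-\Var(\Psi_k^*)$. The traces of the factors are constant on the orbit, so $R_n=\E(v_1+v_2)$ by \eqref{eq:ks}. Since $\Var(\Omega_0)=\Var(\Psi_1)+\Var(\Psi_2)$, the upper bound follows. On $\cA$, identity \eqref{eq:ward} gives
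\[
\Var(\Psi_k^*)=\frac1{2d_k^2}\sum_{i,j}(\xi_i-\xi_j)^2\le\frac{\kappa N\Lambda}{2d_k^2}\sum_{i\ne j}\E_*\Psi_{ij}^2\le Cv_k .
\]
Hence $v_k\ge c\Var(\Psi_k)$ on $\cA$, which proves the lower bound.
\end{proof}

We next replace the overlap measures by deterministic ones.

\begin{lemma}\label{lem:limit}
Suppose (A1) and (A2) hold and $n\ge1$. There are probability measures $\bar\Pi_k$ on $\mathcal B$, depending only on $\mu_1,\mu_2,d_1/d_2$ and $n$, such that $\E W_1(\Pi_k,\bar\Pi_k)\le C\ve_d$. Let $r_h$ be the minimum of $\cL(\xi,\phi^0;\bar\Pi)$ over $\F_h^2$, and let $r_0$ be its minimum over all bounded measurable pairs. Then
\begin{equation}\label{eq:sandwich}
r_h-Ch-C\ve_d/h\le R_n(\Omega_0)\le r_h+C\ve_d/h,\qquad r_0\le r_h\le r_0+Ch .
\end{equation}
\end{lemma}
\begin{proof}
In the eigenbases of the factors, $\eta$ acts on diagonal matrices by averaging against the kernel $1/(a+b)$. So $\theta_{jl}$ depends only on $\mu_1,\mu_2,d_1/d_2$ and $n$.

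Consider the \emph{enlarged} Gaussian models with factors $\Psi_k\otimes I_q$. They have the same $\theta_{jl}$, the same $\phi^0$ and the same constants. As $q\to\infty$, \eqref{eq:A} and \eqref{eq:theta} show that the $\theta_{jl}$ are limits of moments of probability measures on $\mathcal B$. By compactness, they are the moments of a probability measure $\bar\Pi_1$ on $\mathcal B$. Define $\bar\Pi_2$ likewise. The bound on $W_1$ for the original model follows from \eqref{eq:A}, \eqref{eq:theta} and \eqref{eq:jackson}.

For $\xi\in\F_h^2$ and $\phi\in\cH^2$, the integrand of $\cL$ is $(C/h)$-Lipschitz. Therefore
\begin{equation}\label{eq:Llip}
|\cL(\xi,\phi;\Pi)-\cL(\xi,\phi;\Pi')|\le\frac Ch\sum_kW_1(\Pi_k,\Pi_k').
\end{equation}
Take Gaussian data. By Lemma~\ref{lem:loss} and \eqref{eq:Llip}, the deterministic pair that attains $r_h$ gives an estimator with risk at most $r_h+C\ve_d/h$ on the whole orbit. This proves the upper bound on $R_n$. Conversely, under the prior of Lemma~\ref{lem:bayes},
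\[
r_h\le\E\,\cL(\xi^h,\phi^0;\bar\Pi)\le\E\,\ell(\xi^h(S),\Omega)+C\ve_d/h\le R_n+Ch+C\ve_d/h .
\]

Finally, apply the lower bound with $h$ and the upper bound with $h'$ in the enlarged models, and let $q\to\infty$. This gives $r_h\le r_{h'}+Ch$ for every $h'$. The minimum $r_0$ is attained by the conditional means of $\phi_k^0(t)$ given $\lambda$, which take values in $[1/2,\kappa]$. They can be approximated in $L^2$ by continuous functions with the same range, and hence by elements of $\F_{h'}$ as $h'\to0$. So $r_{h'}\to r_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\omega=\sum_kW_1(\hat\Pi_k,\Pi_k)$, so that $\E\omega\le C\ve_d$ by Theorem~\ref{thm:general}. The integrand of $J$ is $C$-Lipschitz, uniformly over $\phi\in\cH^2$. The minimality of $\hat\phi$ and \eqref{eq:convex} therefore give
\[
\ell(\hat\phi(T),\Omega_0)\le C\omega .
\]
The minimality of $\hat\xi$, Lemma~\ref{lem:loss} and \eqref{eq:Llip} give
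\[
\ell(\hat\Omega,\hat\phi(T))\le\min_{\xi\in\F_h^2}\ell(\xi(S),\hat\phi(T))+C\omega/h .
\]
All of these matrices have norm at most $2\kappa$. Replacing $\hat\phi(T)$ by $\Omega_0$ thus changes each side by at most $C\sqrt\omega$. Taking expectations and using Lemma~\ref{lem:limit},
\[
\E\,\ell(\hat\Omega,\Omega_0)\le r_h+C\ve_d/h+C\sqrt{\ve_d}\le R_n(\Omega_0)+C\big(h+\ve_d/h+\sqrt{\ve_d}\big).
\]
The choice $h=\sqrt{\ve_d}$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:formula}}
By \eqref{eq:sandwich}, we have $|R_n-r_0|\le C\sqrt{\ve_d}$. Under $\bar\Pi_k$, the variable $a=\phi_k^0(t)$ has law $\mu_k$, and
\[
r_0=\sum_k\big(\E a^2-\E(\E[a\mid\lambda])^2\big).
\]
It remains to show that $\lambda$ has law $\rho_k$ and that $\E[a\mid\lambda]=\xi_k^\circ(\lambda)$. We take $k=1$.

\textbf{The fixed point equations.} Join the $n$ Gaussian replicates into one $d_1\times nd_2$ matrix $Y$, scaled so that $S_1=YY^T$. In the eigenbases of the factors, its entries are independent with variances $1/(nd_2(a+b))$. Let $\alpha_j(a)$ and $\beta_j(b)$ be the diagonal entries of the noncrossing parts of the Wick expansions of $\E(YY^T)^j$ and $\E(Y^TY)^j$.

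Apply Lemma~\ref{lem:mom} to this single matrix in the enlarged models. It shows that $\alpha_j(a)$ is the $j$th conditional moment of $\lambda$ given $a$ under $\bar\Pi_1$. We have $\alpha_0=\beta_0=1$, and splitting a pairing at the partner of its first point gives
\[
\alpha_{j+1}(a)=\sum_{l=0}^j\alpha_{j-l}(a)\int\frac{\beta_l(b)}{a+b}\,\mu_2(db),\qquad
\beta_{j+1}(b)=y\sum_{l=0}^j\beta_{j-l}(b)\int\frac{\alpha_l(a)}{a+b}\,\mu_1(da).
\]
For large $|z|$, put $g_a=-\sum_j\alpha_j(a)z^{-j-1}$ and $q_b=\sum_j\beta_j(b)z^{-j}$. Then $g_a$ is the Stieltjes transform of the conditional law of $\lambda$, so it extends analytically to $\im z>0$. Define
\[
P_z(w)=1+y\int\frac{g_a}{a-w}\,\mu_1(da),\qquad D_z(w)=-z+\int\frac{q_b}{b+w}\,\mu_2(db).
\]
The recursions say that $g_aD_z(a)=1$ and $q_bP_z(-b)=1$. These are the usual equations for a Gram matrix with a variance profile \cite{HLN}.

\textbf{A factorization.} For the kernel $1/(a+b)$, the equations can be solved. The rational function $P_zD_z$ has simple poles, and by the two equations its residues are those of $\Phi_1$. It tends to $-z$ at infinity. Hence
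\begin{equation}\label{eq:WH}
P_z(w)D_z(w)=\Phi_1(w)-z .
\end{equation}
Let $a_1,\dots,a_u$ and $b_1,\dots,b_v$ be the distinct atoms of $\mu_1$ and $\mu_2$. Write
\[
P_z(w)=\prod_{i=1}^u\frac{w-w_i}{w-a_i}.
\]
By \eqref{eq:WH}, the monic numerator of $P_z$ divides the numerator of $\Phi_1-z$ for large $z$. The remainder of this division is analytic in $z$, so it vanishes throughout $\im z>0$.

For such $z$, the equation $\Phi_1(w)=z$ has $u+v$ roots, none of them real. As $z\to i\infty$, the roots are
\[
a_i-y\mu_1(\{a_i\})/z+O(|z|^{-2})\qquad\text{and}\qquad-b_j+\mu_2(\{b_j\})/z+O(|z|^{-2}).
\]
The former lie in the upper half plane and the latter in the lower half plane. Also $w_i\to a_i$, because $g_a\to0$. By continuity, for every $z$ with $\im z>0$, the $w_i$ are exactly the roots in the upper half plane.

Put $G_j(z)=y\int a^jg_a\,\mu_1(da)$. Expanding $\log P_z(w)$ at $w=\infty$ in its two forms gives
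\begin{equation}\label{eq:G}
G_0=\sum_i(w_i-a_i),\qquad G_1=\tfrac12\sum_i(w_i^2-a_i^2)-\tfrac12G_0^2 .
\end{equation}

\textbf{Boundary values.} For real $x>0$, the equation $\Phi_1(w)=x$ has a real root between any two consecutive $a_i$, and between any two consecutive $-b_j$. It therefore has at most one pair of nonreal roots. As $z\to x$, the $w_i$ stay bounded and approach roots in the closed upper half plane. These include $w_1(x)$ from \eqref{eq:shrinker} exactly once when it exists, and all the others are real.

The function $G_0/y$ is the Stieltjes transform of the law of $\lambda$. By \eqref{eq:G}, it is locally bounded near $(0,\infty)$, so this law is absolutely continuous there. Its density is $\im w_1(x)/(\pi y)$ where the nonreal root exists, and zero elsewhere. Thus the law is $\rho_1$.

Likewise, $G_1/y$ is the Stieltjes transform of the measure $\E[a\mid\lambda=x]\,\rho_1(dx)$. By \eqref{eq:G}, for $\rho_1$-almost every $x>0$,
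\[
\E[a\mid\lambda=x]=\frac{\im G_1(x+i0)}{\im G_0(x+i0)}=\re w_1(x)-\re G_0(x+i0)=\xi_1^\circ(x).
\]
The value at a possible atom at zero is fixed by $\E\,\E[a\mid\lambda]=\E a$.\qed

\section{Proof of Theorems~\ref{thm:poly} and~\ref{thm:one}}\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:poly}}
For a Kronecker sum $\Delta$, let
\[
\norm{\Delta}_X^2=\frac1{np}\sum_{i=1}^n\norm{\Delta\operatorname{vec}(X_i)}^2 .
\]
Score matching controls this seminorm. The next lemma converts it to the Frobenius norm.

\begin{lemma}[Spectral gap]\label{lem:gap}
Under the conditions of Theorem~\ref{thm:poly}, with probability at least $1-Ce^{-cd}$, every Kronecker sum $\Delta$ satisfies $\norm{\Delta}_X^2\ge c\norm{\Delta}_\circ^2$.
\end{lemma}
\begin{proof}
We first treat projections. Let $P$ and $Q$ be orthogonal projections in $\R^{d_1}$ and $\R^{d_2}$, of ranks $r$ and $s$. Put
\[
F(P,Q)^2=\sum_i\norm{PX_i-X_iQ}_F^2,\qquad N=r(d_2-s)+s(d_1-r).
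\]
Since $PX-XQ=PX(I-Q)-(I-P)XQ$, the number $F(P,Q)$ is the length of the projection of the data onto a subspace of dimension $nN$. The covariance of the data is at least $I/\kappa$. Bounding the Gaussian density by its maximum gives, for $N>0$,
\[
\mathbb P\big(F(P,Q)\le t\sqrt N\big)\le(Ct)^{nN}.
\]

With $x=r/d_1$ and $x'=s/d_2$, we have $N=p\,[x(1-x)+x'(1-x')+(x-x')^2]$. Hence
\[
r(d_1-r)+s(d_2-s)\le\gamma N .
\]
For $0<\epsilon<1$, the projections of rank $r$ in $\R^q$ have an $\epsilon$-net in operator norm of size at most $(C/\epsilon)^{r(q-r)}$ \cite{Sz}. So the pairs $(P,Q)$ have an $\epsilon$-net of size at most $(C/\epsilon)^{\gamma N}$.

Note that $N\ge d_2\min(r,d_1-r)$ and $N\ge d_1\min(s,d_2-s)$. The difference of two projections of rank $r$ in $\R^{d_1}$ thus has rank at most $2N/d_2$, and similarly in the other mode. On $\cA$, moving to the nearest point of the net therefore changes $F$ by at most $C_1\epsilon\sqrt N$.

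Take $t=2C_1\epsilon$. Because $n>\gamma$, a small constant $\epsilon$ gives $(C/\epsilon)^{\gamma N}(Ct)^{nN}\le e^{-N}$. If $N>0$, then $N\ge d_1\wedge d_2$. A union bound over $r$ and $s$ shows that, with probability at least $1-Ce^{-cd}$, the event $\cA$ holds and
\begin{equation}\label{eq:cut}
F(P,Q)^2\ge cN\qquad\text{for all }P,Q .
\end{equation}

The rest is Cheeger's argument. Write $\Delta=A\oplus(-B)$ with $\tr A=0$. Let $(a_j,u_j)$ and $(b_l,v_l)$ be the eigenpairs of $A$ and $B$, and put $e_{jl}=\sum_i(u_j^TX_iv_l)^2$. Then
\[
np\norm{\Delta}_X^2=\sum_{j,l}e_{jl}(a_j-b_l)^2,\qquad
\mathcal S:=p\norm{\Delta}_\circ^2=\sum_{j,l}(a_j-b_l)^2=\sum_{j,l}(a_j^2+b_l^2).
\]
Apply \eqref{eq:cut} to the spectral projections onto $\{a_j|a_j|>t\}$ and $\{b_l|b_l|>t\}$, and integrate over $t\in\R$. This gives
\[
\sum_{j,l}e_{jl}\big|a_j|a_j|-b_l|b_l|\big|\ge c\sum_{j,l}\big|a_j|a_j|-b_l|b_l|\big|\ge c\,\mathcal S/2 .
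\]
On $\cA$, we have $\sum_le_{jl}\le nd_2\Lambda$ and $\sum_je_{jl}\le nd_1\Lambda$. Also $\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|)$. By the Cauchy--Schwarz inequality, the left side is at most $(np\norm{\Delta}_X^2)^{1/2}(2n\Lambda\mathcal S)^{1/2}$. The lemma follows.
\end{proof}

The estimator \eqref{eq:est2} is equivariant, so its risk is constant on the orbit. We may therefore work under the prior of Lemma~\ref{lem:bayes}. Put
\[
\mathcal E(\xi)=\frac1{np}\Big(\ip{(I_n\otimes\Omega)x,V_\xi}-\dv V_\xi\Big),
\]
where $x\in\R^{np}$ collects the data. The criterion in \eqref{eq:est2}, divided by $np$, equals
\begin{equation}\label{eq:crit}
\norm{\xi(S)-\Omega}_X^2-\norm{\Omega}_X^2+2\mathcal E(\xi).
\end{equation}

We use the second order Stein formula \cite{Stein,BZ}. If $x\sim N(0,\Xi^{-1})$, and $V$ is locally Lipschitz with $V$ and $\nabla V$ square integrable, then
\[
\E\big(\ip{\Xi x,V}-\dv V\big)^2=\E\,V^T\Xi V+\E\tr\big((\nabla V)^2\big).
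\]
The functional $\mathcal E$ is linear. Every pair in $\F_h^2$ is a combination, with coefficients at most $\kappa$, of at most $C/h$ pairs of the form $(f,0)$ or $(0,f)$. Here $f$ is the piecewise linear function that equals one at a single knot and zero at the others.

For such $f$, we have $\norm{f(B)-f(B')}_F\le\norm{B-B'}_F/h$ for all positive semidefinite $B,B'$. The corresponding field therefore satisfies $\norm{V}\le\norm{x}$ and $\norm{\nabla V}_2\le1+2\norm{S_k}_2/h$. The Stein formula gives $\E|\mathcal E|\le C/(hd)$ for each of these pairs. Hence
\[
\E\sup_{\xi\in\F_h^2}|\mathcal E(\xi)|\le\frac C{h^2d}.
\]

The seminorm $\norm{\cdot}_X$ is a function of the data. Every bounded estimator thus satisfies
\[
\E\norm{\check\Omega-\Omega}_X^2=\E\norm{\Omega^*-\Omega}_X^2+\E\norm{\check\Omega-\Omega^*}_X^2 .
\]
Compare $\tilde\xi$ with $\xi^h$ in \eqref{eq:crit}, and use $\norm{B_1\oplus B_2}_X^2\le2\sum_k\norm{S_k}_2\norm{B_k}_\circ^2$. By Lemma~\ref{lem:bayes}(b) and \eqref{eq:A},
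\[
\E\norm{\tilde\Omega-\Omega^*}_X^2\le\E\norm{\xi^h(S)-\Omega^*}_X^2+\frac C{h^2d}\le Ch+\frac C{h^2d}\le Cd^{-1/3}.
\]
Lemma~\ref{lem:gap} now gives $\E\,\ell(\tilde\Omega,\Omega^*)\le Cd^{-1/3}$, and Lemma~\ref{lem:bayes}(a) finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:one}}
Let $M=\lceil\beta d\rceil$ and $\theta=2M/(1+\kappa)$. Consider the two priors
\begin{align*}
\text{(1)}\quad&\Omega=A\oplus0,\qquad A\sim\mathrm{Wishart}_{d_1}(M-d_2,\,I/\theta),\\
\text{(2)}\quad&\Omega=0\oplus B,\qquad B\sim\mathrm{Wishart}_{d_2}(M-d_1,\,I/\theta).
\end{align*}
Under the first the columns are independent given $\Omega$, and under the second the rows are. Choose the constant $\beta=\beta(\kappa)$ large. The standard bounds on the extreme singular values of a Gaussian matrix then give $\Omega\in\K$ outside an event of probability $Ce^{-cd}$, under both priors. All quantities below have polynomially bounded moments, so exponentially rare events contribute $o(1)$ to their expectations.

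Under prior (1), the posterior of $A$ is $\mathrm{Wishart}_{d_1}(M,(\theta I+XX^T)^{-1})$, and the marginal density of $X$ is proportional to $\det(I+XX^T/\theta)^{-M/2}$. Under prior (2), the same holds with $X^T$ in place of $X$. The two determinants agree, so \emph{$X$ has the same law under both priors}. The posterior means are
\[
\Omega^{(1)}=M(\theta I+XX^T)^{-1}\oplus0,\qquad\Omega^{(2)}=0\oplus M(\theta I+X^TX)^{-1}.
\]

We show that they are far apart. By \eqref{eq:ks},
\[
\ell(\Omega^{(1)},\Omega^{(2)})\ge\Var\big(M(\theta I+XX^T)^{-1}\big).
\]
Use prior (1) and an eigenbasis of $A$. The rows of $X$ are then $a_i^{-1/2}g_i$, where the $a_i$ are the eigenvalues of $A$ and the $g_i$ are independent standard Gaussian vectors in $\R^{d_2}$. Outside an exponentially rare event, $\Omega\in\K$ and $\norm{XX^T/\theta}_2\le C$. The map $t\mapsto1/(1+t)$ is bi-Lipschitz on $[0,C]$. So the last variance is at least
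\[
c\Var(XX^T/\theta)\ge\frac c{d^3}\sum_{i\ne j}\ip{g_i,g_j}^2 .
\]
The sum has mean $d_1(d_1-1)d_2$. Hence $\E\,\ell(\Omega^{(1)},\Omega^{(2)})\ge c$.

We may assume that $\check\Omega$ takes values in the closed convex set $\K$, since projection onto $\K$ does not increase the loss there. Each prior is a mixture of Haar priors on orbits. Its Bayes risk is therefore at least the prior mean of $R_1(\Omega)$. Writing $\E_j$ for expectation under prior $(j)$,
\[
\sum_{j=1}^2\E_j\big[\ell(\check\Omega,\Omega)-R_1(\Omega)\big]\ge\sum_{j=1}^2\E\,\ell(\check\Omega,\Omega^{(j)})\ge\tfrac12\,\E\,\ell(\Omega^{(1)},\Omega^{(2)})\ge c .
\]
Discarding the events $\Omega\notin\K$ proves the first claim.

For the second claim, we may assume that $\check\nu$ is supported in $[0,1]$, where the variance of a measure is $4$-Lipschitz for $W_1$. Under prior (2), $T_1$ is a multiple of the identity, so $\Var(T_1)=0$. Under prior (1), $T_1=A^{-1}$, and on the event $\Omega\in\K$,
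\[
\Var(T_1)\ge\kappa^{-4}\Var(A)\ge\kappa^{-4}d_1^{-1}\sum_{i\ne j}A_{ij}^2 .
\]
The right side has mean $\kappa^{-4}(d_1-1)(M-d_2)/\theta^2\ge c$. The variance of $\check\nu$ has the same law under both priors. By the triangle inequality, its mean absolute error is at least $c$ under one of them, even after restriction to $\Omega\in\K$.\qed

\section{Conclusion}\label{sec:concl}
For the two-way Kronecker sum model with comparable dimensions, a bounded spectrum and a fixed number of replicates, we have found the asymptotically exact minimax Frobenius risk on every orbit. Two replicates are necessary and sufficient to attain it uniformly without knowing the orbit. Two replicates also suffice to estimate the marginal spectra in the subgaussian model when the covariance is arbitrary apart from a bound on its norm.

We do not claim that the remainders are optimal. The moment estimator has a logarithmic remainder and is mainly of theoretical interest. We do not know whether a polynomial remainder is possible for all subgaussian data, or when $2\le n\le\gamma$.

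\begin{thebibliography}{99}
\bibitem{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{BZ} P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{BP} A. Borodin and S. P\'ech\'e. Airy kernel with two sets of parameters in directed percolation and random matrix theory. \emph{J. Stat. Phys.} 132, 2008.
\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{BABP} J. Bun, R. Allez, J.-P. Bouchaud and M. Potters. Rotational invariant estimator for general noisy matrices. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{BJ} Z. Burda and A. Jarosz. Cleaning large-dimensional covariance matrices for correlated samples. arXiv:2107.01352, 2021.
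\bibitem{DGG} P. Di Francesco, O. Golinelli and E. Guitter. Meanders and the Temperley--Lieb algebra. \emph{Comm. Math. Phys.} 186, 1997.
\bibitem{Dickey} J. Dickey. Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem{Efron} B. Efron. Are a set of microarrays independent of each other? \emph{Ann. Appl. Stat.} 3, 2009.
\bibitem{EK} N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Ann. Statist.} 36, 2008.
\bibitem{GZH} K. Greenewald, S. Zhou and A. Hero. Tensor graphical Lasso (TeraLasso). \emph{J. R. Stat. Soc. B} 81, 2019.
\bibitem{HLN} W. Hachem, P. Loubaton and J. Najim. Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} 17, 2007.
\bibitem{Hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.
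\bibitem{KLLZ} A. Kalaitzis, J. Lafferty, N. Lawrence and S. Zhou. The Bigraphical Lasso. \emph{Proc. ICML}, 2013.
\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017. arXiv:1602.00061.
\bibitem{LP} O. Ledoit and S. P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151, 2011.
\bibitem{LW} O. Ledoit and M. Wolf. Nonlinear shrinkage estimation of large-dimensional covariance matrices. \emph{Ann. Statist.} 40, 2012.
\bibitem{Rho} B. Rhoades. The polytabloid basis expands positively into the web basis. \emph{Forum Math. Sigma} 7, 2019.
\bibitem{Sagan} B. Sagan. \emph{The Symmetric Group}, second edition. Springer, 2001.
\bibitem{Stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{Sz} S. Szarek. Nets of Grassmann manifold and orthogonal group. In \emph{Proceedings of Research Workshop on Banach Space Theory}, University of Iowa, 1982.
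\bibitem{Timan} A. F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{XJ} R. Xie and I. M. Johnstone. Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431, 2026.
\bibitem{ZG} S. Zhou and K. Greenewald. Finite sample rates of convergence for the Bigraphical and Tensor graphical Lasso estimators. arXiv:2304.00441.
\end{thebibliography}

\end{document}
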